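# A Robust and Verifiable Nullspace Property for Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaba, You, Robinson, Mallada and Vidal proved that basis pursuit is subspace-preserving at every point of a union of subspaces if and only if the data satisfy the *subspace nullspace property* (SNSP). Their theorem is noiseless, and the known exact tests for it take exponential time. This paper strengthens the theorem in both respects. We show that the SNSP is equivalent to robust recovery under noise in the test point and the dictionary. We also show that it is equivalent to a test on projections of short averages of data points. For polynomially many random $d$-dimensional subspaces of $\mathbb R^D$ with $O(d)$ points each, this test certifies the SNSP in polynomial time once $D\gtrsim d^{3/2}\sqrt{\log d}$, whereas incoherence and dual conditions need $D\gtrsim d^2$. When there are sufficiently many subspaces, we prove matching lower bounds. Unconditionally, the number of classes that a sufficient condition must inspect at a time is of exact order $1+d^3\log d/D^2$. Under the bipartite planted clique conjecture, no polynomial-time method improves the exponent $3/2$.

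## 1. Introduction

Data from several classes often lie near a union of low-dimensional subspaces. Sparse methods for classifying and clustering such data represent a point by $\ell_1$-minimization over the data and read its class from the nonzero coefficients (Wright et al., 2009; Elhamifar & Vidal, 2013). They rely on the representation being *subspace-preserving*, that is, supported on points from the correct subspace.

The dictionaries for which this happens at *every* point of the subspaces are known. Kaba et al. (2021, Thm. 1) characterize them by the SNSP. Related exact conditions appear in Elhamifar & Vidal (2013) and Robinson et al. (2019). These results leave two gaps.

First, they concern exact data. The guarantees for noisy data are only sufficient (Elhamifar et al., 2014; Wang & Xu, 2016).

Second, they are tested by enumerating the extreme points of a polytope. The usual substitutes, the incoherence and dual conditions (You & Vidal, 2015a; Robinson et al., 2019), are far from necessary. The randomized analysis of You & Vidal (2015b), for example, assumes $d\le\sqrt{D/2}$. Soltanolkotabi & Candès (2012) allow larger $d$, but their guarantee covers the sampled points rather than the whole subspaces.

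This paper addresses both gaps. Its contributions are as follows.

- We extend the theorem of Kaba et al. to a family of programs containing basis pursuit and the square-root Lasso. A single constant decides exact recovery, decides robust recovery, and gives the best error bound (Thm. 1).
- We derive a sufficient condition of restricted isometry type that allows linearly dependent and nearly parallel data (Thm. 2).
- We give a necessary and sufficient condition on at most $(2N+1)^t$ computable test points, where $N$ is the number of data points and $t$ is bounded explicitly (Thm. 3).
- For random subspaces, we show that both conditions succeed with $t=O(1+d^3\log d/D^2)$ (Thm. 4). Up to logarithms, this extends polynomial-time verification from $d\approx D^{1/2}$ to $d\approx D^{2/3}$.
- We prove that this order is optimal among all local conditions (Thm. 5). Conditionally, the exponent $2/3$ is optimal among all polynomial-time algorithms (Thm. 6).

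## 2. Preliminaries and Problem Formulation

### 2.1. Notation

The columns of $X\in\mathbb R^{D\times N}$ are nonzero, and each lies in exactly one of $n\ge2$ subspaces. This partitions $[N]$ into *classes*. We write $X_P$ for the block of columns in a class $P$, and assume that $X_P$ spans the corresponding subspace. The convex hull of the columns of a matrix $A$ and their negatives is $\mathcal K(A)$.

Most statements concern one class $P$. Its subspace is $\mathcal S$, of dimension $d$. The orthogonal projector onto $\mathcal S$ is $\Pi$, and $\Pi^\perp=I-\Pi$. Define

$$\|y\|_P=\min\{\|z\|_1:X_Pz=y\},\qquad r=\frac{\sigma_d(X_P)}{\sqrt{|P|}},\qquad \mu=\max_{j\notin P}\|\Pi x_j\|_2 ,$$

where $\sigma_d$ is the $d$-th largest singular value. Thus $\|\cdot\|_P$ is the norm on $\mathcal S$ with unit ball $\mathcal K(X_P)$. Taking $z=X_P^\dagger y$ shows that

$$\|y\|_P\le\|y\|_2/r\qquad(y\in\mathcal S).\tag{1}$$

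The deterministic results remain valid with the inner radius of $\mathcal K(X_P)$ in place of $r$. We use $r$ because it is easy to compute.

### 2.2. Recovery and Its Verification

For $y\in\mathcal S$ and $\lambda\in(0,\infty]$, consider

$$\min_c\ F(c),\qquad F(c)=\|c\|_1+\lambda\|y-Xc\|_2,\tag{2}$$

with the convention $\infty\cdot0=0$. This is basis pursuit when $\lambda=\infty$, and the square-root Lasso (Belloni et al., 2011) otherwise. The quantity

$$\operatorname{err}(c)=\|c_{P^c}\|_1+\lambda\|y-Xc\|_2$$

vanishes exactly when $c$ is a subspace-preserving representation of $y$.

The SNSP requires $\|X_P\eta_P\|_P<\|\eta_{P^c}\|_1$ for every class $P$ and every $\eta\in\operatorname{Null}(X)$ that is not supported in a single class. The theorem of Kaba et al. states that this holds if and only if, for $\lambda=\infty$, all minimizers of (2) have zero error, for all classes and all $y$. We study two further questions.

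**(Q1)** Which data matrices permit subspace-preserving recovery that is robust to noise?

**(Q2)** How much of the data must be examined jointly, and how much computation is needed, to certify the SNSP?

## 3. A Nullspace Property for Robust Recovery

**Definition 1.** *For a class $P$ and $\lambda\in(0,\infty]$, let*

$$\mathcal C_\lambda=\{y\in\mathcal S:\ \|u\|_1+\lambda\|y-X_{P^c}u\|_2\le1\text{ for some }u\}.$$

*The subspace nullspace constant is $\rho_\lambda=\max_{y\in\mathcal C_\lambda}\|y\|_P$. We also write $R_\lambda=\max_{y\in\mathcal C_\lambda}\|y\|_2$.*

The set $\mathcal C_\lambda$ is compact and convex. It consists of the points of $\mathcal S$ that the other classes can explain at cost at most one. In particular, $\mathcal C_\infty=\mathcal S\cap\mathcal K(X_{P^c})$. By homogeneity,

$$\|y\|_P\le\rho_\lambda\big(\|u\|_1+\lambda\|y-X_{P^c}u\|_2\big)\tag{3}$$

whenever $y\in\mathcal S$ and the bracket is finite. The following theorem answers (Q1).

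**Theorem 1.** *Fix a class $P$ and $\lambda\in(0,\infty]$. For all $y\in\mathcal S$ and all $c$ with $F(c)<\infty$,*

$$(1-\rho_\lambda)\operatorname{err}(c)\le F(c)-\|y\|_P,\tag{4}$$

*and $1-\rho_\lambda$ is the largest constant not exceeding $1$ with this property. The following are equivalent.*

*(a) $\rho_\lambda<1$.*

*(b) For every $y\in\mathcal S$, every minimizer of (2) has zero error.*

*(c) For every nonzero $y\in\mathcal S$, every minimizer of (2) has $c_P\neq0$.*

*When $\lambda<\infty$, they are also equivalent to the next statement, in which one may take $M=1/(1-\rho_\lambda)$.*

*(d) There is $M<\infty$ such that, whenever $y\in\mathcal S$, $\|\tilde y-y\|_2\le\varepsilon$ and $\max_j\|\tilde x_j-x_j\|_2\le\delta$, every minimizer $\hat c$ of $\tilde F(c)=\|c\|_1+\lambda\|\tilde y-\tilde Xc\|_2$ satisfies*

$$\operatorname{err}(\hat c)\le M\lambda(2+\lambda\delta)\big(\varepsilon+\delta\|y\|_P\big).$$

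*Finally, the SNSP holds if and only if $\rho_\infty<1$ for all classes, and if and only if some finite $\lambda$ gives $\rho_\lambda<1$ for all classes.*

*Proof.* Apply (3) to $y-X_Pc_P\in\mathcal S$ with $u=c_{P^c}$. The triangle inequality gives

$$\|y\|_P\le\|c_P\|_1+\rho_\lambda\operatorname{err}(c).\tag{5}$$

Since $F(c)=\|c_P\|_1+\operatorname{err}(c)$, this is (4). If (4) holds with a constant $a\le1$, then taking $c_P=0$ shows that $\|y\|_P\le1-a$ on $\mathcal C_\lambda$. Hence $a\le1-\rho_\lambda$.

Let $c^*$ be supported in $P$, with $Xc^*=y$ and $\|c^*\|_1=\|y\|_P$. Then $\min F\le\|y\|_P$, so (4) shows that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Choose $y\in\mathcal C_\lambda$ with $\|y\|_P=\rho_\lambda\ge1$, and let $u$ be as in Definition 1. By (5), $\rho_\lambda\le\rho_\lambda F(c)$ for all $c$, so $\min F\ge1$. The vector with $c_P=0$ and $c_{P^c}=u$ has $F(c)\le1$. It is therefore a minimizer, and (c) fails.

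Now let $\lambda<\infty$ and assume (a). Put $\omega=\lambda(\varepsilon+\delta\|y\|_P)$. For every $c$ we have $|F(c)-\tilde F(c)|\le\lambda\varepsilon+\lambda\delta\|c\|_1$. Hence $\|\hat c\|_1\le\tilde F(\hat c)\le\tilde F(c^*)\le\|y\|_P+\omega$, and

$$F(\hat c)\le(1+\lambda\delta)(\|y\|_P+\omega)+\lambda\varepsilon=\|y\|_P+(2+\lambda\delta)\omega.$$

Together with (4), this proves (d). Conversely, (d) with $\varepsilon=\delta=0$ is (b).

For the last assertion, note that $\rho_\infty$ is the maximum of $\|X_P\eta_P\|_P$ over null vectors with $\|\eta_{P^c}\|_1\le1$. So $\rho_\infty<1$ for all classes implies the SNSP. If $\rho_\infty\ge1$, a maximizer has $\eta_P\ne0$ and $\eta_{P^c}\ne0$, and it violates the SNSP. Lastly, the compact sets $\mathcal C_\lambda$ decrease to $\mathcal C_\infty$ as $\lambda\to\infty$, so $\rho_\lambda$ decreases to $\rho_\infty$. ∎

The equivalence of (a) and (b) at $\lambda=\infty$ is the theorem of Kaba et al. Part (d) shows that robustness needs no additional hypothesis. Part (c) shows that, when the SNSP fails, some point has an optimal representation with no weight on its own class.

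**Relation with classical sparse recovery.** Inequality (3) plays the role of the robust nullspace property (Foucart & Rauhut, 2013, Sect. 4.3), and the proof adapts that theory. Its connection with the square-root Lasso for sparse vectors is studied by Petersen & Jung (2022).

## 4. A Geometric Sufficient Condition of Restricted Isometry Type

Incoherence conditions require the other classes to have small projections onto $\mathcal S$. We ask instead that projection shrink their sparse combinations by nearly the same factor.

**Definition 2.** *Let $\theta,\gamma\ge0$ with $\theta+\gamma<1$. The class $P$ has the subspace restricted isometry property (SRIP) of order $2t$ with parameters $(\theta,\gamma)$ if*

$$\big|\|\Pi x\|_2^2-\theta\|x\|_2^2\big|\le\gamma\|x\|_2^2$$

*for every linear combination $x$ of at most $2t$ columns of $X_{P^c}$.*

**Theorem 2.** *Suppose that $X$ has unit columns and $P$ has this property. Put $s=1-\theta-\gamma$. Then*

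$$r\rho_\lambda\le R_\lambda\le\frac1{\sqrt s}\max\Big\{\sqrt{\frac\gamma t},\ \frac1\lambda\Big\}.$$

*Proof.* The first inequality is (1). Let $\Phi=\Pi-\theta I$. Since $\Phi$ is symmetric, the SRIP gives $|a^\top\Phi b|\le\gamma\|a\|_2\|b\|_2$ whenever $a$ and $b$ lie in the span of the same $2t$ columns.

Let $x=X_{P^c}u$ with $u\ne0$. Consider the random vector that equals $\|u\|_1\operatorname{sign}(u_j)x_j$ with probability $|u_j|/\|u\|_1$. Let $a$ and $b$ be independent averages of $t$ independent copies of it. Then $\mathbb Ea=x$ and $\mathbb E\|a\|_2^2\le\|x\|_2^2+\|u\|_1^2/t$. Therefore

$$x^\top\Phi x=\mathbb E\,a^\top\Phi b\le\gamma\big(\|x\|_2^2+\|u\|_1^2/t\big).$$

Rearranging gives

$$s\|\Pi x\|_2^2\le(1-s)\|\Pi^\perp x\|_2^2+\gamma\|u\|_1^2/t,$$

which also holds for $u=0$.

For $y\in\mathcal S$, put $v=y-x$. Then $y=\Pi x+\Pi v$ and $\Pi^\perp x=-\Pi^\perp v$. By the last display and the Cauchy–Schwarz inequality,

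$$\|y\|_2\le\sqrt{\frac{\gamma}{st}}\|u\|_1+\sqrt{\frac{1-s}s}\|\Pi^\perp v\|_2+\|\Pi v\|_2\le\frac{\sqrt{\gamma/t}\,\|u\|_1+\|v\|_2}{\sqrt s}.$$

For $y\in\mathcal C_\lambda$ we can choose $u$ with $\|u\|_1+\lambda\|v\|_2\le1$, and the result follows. ∎

**Relation with incoherence.** The bound $R_\infty\le\mu$ gives the sufficient condition $\mu<r$, a form of the principal recovery condition of You & Vidal (2015a). For a random subspace, $\mu^2$ is about $d/D$. Theorem 2 with $t=1$ replaces this mean by the fluctuation around it, which is about $\sqrt{d\log N}/D$. It thus gives a better computable bound on the outer radius in Kaba et al. (2021, Cor. 2).

**Relation with restricted isometries.** Definition 2 is the dictionary RIP of Candès et al. (2011), imposed on a rescaled projector. The sampling step is Maurey's empirical method (Pisier, 1981). Similar transfers from sparse to arbitrary vectors appear in Loh & Wainwright (2012) and Oliveira (2016).

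## 5. Reduction of the Verification to Small Finite Sets

We return to arbitrary data and to exact conditions. Let $b_1,\dots,b_d$ be an orthonormal basis of $\mathcal S$, and set

$$\mathcal A=\{0\}\cup\{\pm\Pi x_j:j\notin P\}\cup\{\pm(\sqrt d/\lambda)b_i:i\in[d]\},\qquad\mu_\lambda=\max\{\mu,\sqrt d/\lambda\}.$$

Let $\mathcal Y_t$ consist of the Euclidean projections onto $\mathcal C_\lambda$ of all averages of $t$ elements of $\mathcal A$, with repetition allowed. Since $d\le|P|$, it has at most $(2N+1)^t$ points. Each point is computed by one convex program. Define

$$\rho^{(t)}=\max_{y\in\mathcal Y_t}\|y\|_P,\qquad R^{(t)}=\max_{y\in\mathcal Y_t}\|y\|_2,\qquad\Delta_t=\frac{\sqrt{\mu_\lambda R^{(t)}}}{r\,t^{1/4}}.$$

**Theorem 3.** *For every data matrix, class, $\lambda\in(0,\infty]$ and $t\ge1$,*

$$\rho^{(t)}\le\rho_\lambda\le\rho^{(t)}+\Delta_t.\tag{6}$$

*Consequently, the equivalent statements of Theorem 1 hold if and only if*

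$$\rho^{(t)}+\Delta_t<1\tag{7}$$

*for some $t$. More precisely, suppose that $\rho_\lambda\ne1$ and*

$$t>\frac{\mu_\lambda^2R_\lambda^2}{r^4(1-\rho_\lambda)^4}.$$

*Then either (7) holds, or $\mathcal Y_t$ contains a point at which no minimizer of (2) has zero error.*

*Proof.* The first inequality in (6) holds because $\mathcal Y_t\subseteq\mathcal C_\lambda$.

Let $y\in\mathcal C_\lambda$, and write $y=X_{P^c}u+v$ with $\|u\|_1+\lambda\|v\|_2\le1$. Then

$$y=\sum_ju_j\Pi x_j+\sum_i\langle v,b_i\rangle b_i,\qquad\sum_i|\langle v,b_i\rangle|\le\sqrt d\,\|v\|_2,$$

so $y\in\operatorname{conv}\mathcal A$. Let $\bar y$ be the average of $t$ independent draws from a distribution on $\mathcal A$ with mean $y$. Then $\mathbb E\|\bar y-y\|_2^2\le\mu_\lambda^2/t$.

Let $y'\in\mathcal Y_t$ be the projection of $\bar y$ onto $\mathcal C_\lambda$. Its optimality gives $\langle\bar y-y',y-y'\rangle\le0$, that is,

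$$\|y'-y\|_2^2\le\langle\bar y-y,\,y'-y\rangle.$$

Since $\mathbb E\langle\bar y-y,y\rangle=0$, we obtain

$$\mathbb E\|y'-y\|_2^2\le\mathbb E\langle\bar y-y,y'\rangle\le\mu_\lambda R^{(t)}/\sqrt t.$$

By (1), some $y'\in\mathcal Y_t$ satisfies $\|y-y'\|_P\le\Delta_t$. This proves (6).

As $R^{(t)}\le R_\lambda$, the stated bound on $t$ gives $\Delta_t<|1-\rho_\lambda|$. If $\rho_\lambda<1$, then (7) follows from (6). If $\rho_\lambda>1$, then (6) yields $y\in\mathcal Y_t$ with $\|y\|_P>1$. At this point $\min F\le1$, while every $c$ of zero error has $F(c)\ge\|y\|_P>1$. ∎

**Relation with other finite reductions.** Kaba et al. (2021, Thms. 3 and 5) enumerate extreme points of the intersection of $\operatorname{Null}(X)$ with the $\ell_1$-ball. These can involve $D+1$ columns each. Robinson et al. (2019) enumerate the vertices of the polar of $\mathcal K(X_P)$, whose number can be exponential in $d$.

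Enumerating short averages is a known algorithmic device (Barman, 2015). Used alone, it needs $t$ of order $\mu^2/r^2$, which is $d^2/D$ for random data. The projection gains the factor $R_\lambda^2/r^2$. Denoising by projection onto a convex body is familiar from least squares; see Nikolov et al. (2013). Input vectors also serve as test directions in the norm approximation algorithms of Guth et al. (2023) and Hopkins & Tiegel (2026).

## 6. The Cost of Verification for Random Subspaces

We use the fully random model of Soltanolkotabi & Candès (2012). The $n$ subspaces are independent and uniformly distributed, each of dimension $d$. Each contains $m$ independent uniform unit vectors. We fix $\kappa\ge2$ and let $d\to\infty$ with

$$2d\le m\le\kappa d,\qquad n,D\le d^\kappa,\qquad D/(d\log d)\to\infty.$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. All data matrices in this section have unit columns.

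We use three standard facts.

- **(F1)** For a fixed unit vector $x$, a uniform subspace $\mathcal S$ and $0<\nu\le1$, we have $\big|\|\Pi x\|_2^2-d/D\big|\le\nu d/D$ except with probability $2e^{-d\nu^2/12}$ (Dasgupta & Gupta, 2003).
- **(F2)** A standard Gaussian $d\times m$ matrix $G$ has $\sigma_d(G)\ge\sqrt m-\sqrt d-a$ except with probability $e^{-a^2/2}$ (Davidson & Szarek, 2001).
- **(F3)** The convex hull of $k$ independent standard Gaussian vectors in $\mathbb R^p$ misses the origin with probability $2^{-(k-1)}\sum_{i<p}\binom{k-1}i$ (Wendel, 1962).

### 6.1. Upper Bounds

**Lemma 1.** *There is $C_1=C_1(\kappa)$ with the following property. For any sequence of integers $1\le t\le d/(C_1^2\log d)$, w.h.p. every class satisfies $r\ge1/(8\sqrt d)$ and $\mu\le\sqrt{2d/D}$, and has the SRIP of order $2t$ with*

$$\theta=d/D,\qquad\gamma=C_1\theta\sqrt{t\log d/d}.$$

*Proof.* In an orthonormal basis of $\mathcal S$, the block $X_P$ is a Gaussian matrix $G$ with its columns normalized. Except with probability $e^{-\Omega(d)}$, all columns of $G$ have norm at most $2\sqrt d$, and $\sigma_d(G)\ge\sqrt m/4$ by (F2). This gives the bound on $r$. Since $\mathcal S$ is independent of $X_{P^c}$, (F1) with $\nu=1$ and a union bound give the bound on $\mu$.

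Put $\nu=\gamma/\theta\le1$. The SRIP concerns at most $N^{2t}$ spans. The unit sphere of each has a $1/4$-net of at most $9^{2t}$ points. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on the net. Applying (F1) with $\nu/2$, we find that the SRIP fails for some class with probability at most

$$2n(9N)^{2t}d^{-C_1^2t/48}.$$

This tends to zero when $C_1$ is large enough. ∎

**Theorem 4.** *There is $C=C(\kappa)$ such that, for $t=\lceil Cd^3\log d/D^2\rceil$, the following hold w.h.p. for every class.*

*(a) Theorem 2, applied with order $2t$, certifies $\rho_\lambda\le1/2$ for all $\lambda\ge23\sqrt d$.*

*(b) Condition (7) holds for $\lambda=\infty$.*

*Both certificates can be checked in time $N^{O(t)}$. In particular, $t=1$ suffices when $D\ge\sqrt C\,d^{3/2}\sqrt{\log d}$.*

*Proof.* We have $t=o(d/\log d)$, so Lemma 1 applies, and $s\ge1-2d/D\ge1/2$ for large $d$. For $C$ large enough,

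$$\frac\gamma t=\frac{C_1}D\sqrt{\frac{d\log d}t}\le\frac{C_1}{\sqrt C\,d}\le\frac1{512\,d}.$$

Theorem 2 gives $\rho_\lambda\le8\sqrt{2d}\,\max\{(512d)^{-1/2},1/\lambda\}\le1/2$. This proves (a).

For (b), apply Lemma 1 and Theorem 2 with $t_1=\lfloor d/(C_1^2\log d)\rfloor$ in place of $t$. This step is used only in the analysis. It gives

$$R_\infty^2\le2\theta/t_1\le4C_1^2\log d/D.$$

Hence $\rho^{(t)}\le R_\infty/r\to0$. Moreover, for $C$ large enough,

$$\Delta_t^2\le\frac{\mu R_\infty}{r^2\sqrt t}\le\frac{128\sqrt2\,C_1d^{3/2}\sqrt{\log d}}{D\sqrt t}\le\frac{128\sqrt2\,C_1}{\sqrt C}\le\frac14 .$$

For each class, the first certificate takes at most $N^{2t}$ eigenvalue computations besides that of $r$. The second takes one quadratic and one linear program per point of $\mathcal Y_t$. ∎

### 6.2. A Matching Lower Bound for Local Conditions

**Definition 3.** *Let $T\ge1$. A $T$-local condition is a measurable test applied to $X_P$ together with an unordered set of at most $T$ other blocks. It is met if every such set passes. It is sufficient if every data matrix of the given dimensions that meets it has $\rho_\infty<1$ at $P$.*

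The test may depend on $(D,d,m,n)$ and may use unlimited computation. The principal and dual recovery conditions of You & Vidal (2015a) are 1-local, as is the universal dual condition of Robinson et al. (2019). The certificate in Theorem 4(a) is $2t$-local. The exact condition $\rho_\infty<1$ is $(D-d+1)$-local, because the vertices of $\{u:\Pi^\perp X_{P^c}u=0,\ \|u\|_1\le1\}$ have at most $D-d+1$ nonzero entries.

To prove a lower bound, we add classes that jointly destroy the SNSP, although no small group of them fails the test. The next two lemmas supply these two properties. Put $\tau=15\kappa/\sqrt d$ and $k=3D$.

**Lemma 2.** *Given $\mathcal S$, let $(g_1,\dots,g_k)$ be independent of $X_P$, and suppose that the $\Pi^\perp g_a$ are independent standard Gaussian vectors in $\mathcal S^\perp$. Put $p_a=g_a/\|g_a\|_2$. Suppose that w.h.p. some unit vector $z\in\mathcal S$ satisfies $\langle z,p_a\rangle\ge\tau$ for all $a$. Then w.h.p. every data matrix that has $X_P$ as a class and contains all the $p_a$ in other classes has $\rho_\infty>1$.*

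*Proof.* By (F3), w.h.p. the origin lies in the convex hull of the $\Pi^\perp g_a$, and hence in that of the $\Pi^\perp p_a$. So some convex combination $y$ of the $p_a$ lies in $\mathcal S$. Choose $y$ as a function of $\mathcal S$ and the $g_a$ only. W.h.p. $y\in\mathcal C_\infty$ and $\|y\|_2\ge\langle z,y\rangle\ge\tau$. It remains to show that $y\notin\mathcal K(X_P)$ w.h.p.

Every point of $\mathcal K(X_P)$ lies in $\mathcal K(X_J)$ for some $J\subseteq P$ of size $d$. By Hadamard's inequality,

$$\operatorname{vol}_d\mathcal K(X_P)\le\binom md\frac{2^d}{d!}\le\Big(\frac{2e^2\kappa}d\Big)^d.$$

The ball of radius $\tau$ in $\mathcal S$ has volume at least $(2\tau/\sqrt d)^d$. Therefore the fraction of unit vectors $w\in\mathcal S$ with $\tau w\in\mathcal K(X_P)$ is at most $(e^2/15)^d\le2^{-d}$.

Given $\mathcal S$, the law of $X_P$ is invariant under orthogonal maps of $\mathcal S$, and $X_P$ is independent of $y$. So the probability that $\|y\|_2\ge\tau$ and $y\in\mathcal K(X_P)$ is at most $2^{-d}$. ∎

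The second lemma combines Hölder's inequality with a one-step version of the minimal fragment argument of Park & Pham (2024).

**Lemma 3.** *Let $W=(W_1,\dots,W_{n-1})$ have independent entries with law $Q$. Let $Y=(Y_1,\dots,Y_k)$ be exchangeable and independent of $W$. Suppose that, for $l\le T\le k$, the law of $(Y_1,\dots,Y_l)$ has a density $L_l$ with respect to $Q^l$. For every test on unordered sets of at most $T$ entries and every $q\in(1,\infty]$, the probability that $W$ contains no failing set but $(W,Y)$ contains one is at most*

$$\sum_{l=1}^Tk^l\,\|L_l\|_{L^q(Q^l)}\,(T/n)^{l(1-1/q)}.\tag{8}$$

*Proof.* On this event, choose an inclusion-minimal $J\subseteq[k]$ such that $(W,Y_J)$ contains a failing set. Then $J\neq\emptyset$. By minimality, every failing set in $(W,Y_J)$ includes all of $Y_J$. In particular, $l=|J|\le T$.

For a list of $n-1+l$ entries, let $\mathcal E_l$ be the event that a failing set exists and that every failing set includes the last $l$ entries. When a failing set exists, the intersection of all failing sets has at most $T$ elements. Under $Q^{n-1+l}$ the entries are exchangeable, so

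$$Q^{n-1+l}(\mathcal E_l)\le\binom Tl\Big/\binom{n-1+l}l\le(T/n)^l.$$

For a fixed $J$ of size $l$, Hölder's inequality bounds the probability that $(W,Y_J)\in\mathcal E_l$ by $\|L_l\|_q(T/n)^{l(1-1/q)}$. Summing over $J$ gives (8). ∎

**Theorem 5.** *Fix $\alpha>0$. There is $c=c(\alpha,\kappa)>0$ with the following property. Suppose that $n\ge D^{1+\alpha}T$ and that either*

$$\text{(a)}\ \ 1\le T\le c\,\frac{d^3\log d}{D^2},\qquad\text{or}\qquad\text{(b)}\ \ T=1\ \text{ and }\ D\le c\,d^2.$$

*Then every sufficient $T$-local condition is met with probability tending to zero.*

*Proof.* Let $W$ be the list of blocks other than $X_P$, and let $Q$ be their common law. A block with law $Q$ can be generated from a standard Gaussian vector $g\in\mathbb R^D$. Take $g/\|g\|_2$ as its first column, choose a uniform $d$-dimensional subspace containing $g$, and draw the other $m-1$ columns uniformly from the unit sphere of that subspace.

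We generate blocks $Y_1,\dots,Y_k$ by this procedure from vectors $g_1,\dots,g_k$ specified below. They are independent of $(X_P,W)$ given $\mathcal S$. It suffices to choose them so that Lemma 2 applies and (8) tends to zero.

To see this, suppose that $(W,Y)$ contains no failing set. Then $X_P$, $Y$ and $n-1-k$ blocks of $W$ almost surely form a data matrix of the given dimensions that meets the condition. By sufficiency it has $\rho_\infty<1$, and by Lemma 2 this event has probability $o(1)$. Lemma 3, applied conditionally on $X_P$, then shows that $W$ is free of failing sets with probability $o(1)$.

Below, $\xi_1,\dots,\xi_k$ are independent standard Gaussian vectors in $\mathbb R^D$, independent of the direction $z$.

*Case (a).* Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$ in an orthonormal basis of $\mathcal S$. Set

$$g_a=\xi_a+\sqrt\beta\,z,\qquad\beta=16\tau^2D=3600\kappa^2D/d.$$

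We have $\beta/\log d\to\infty$ and $\beta=o(D)$. So w.h.p. $\langle z,g_a\rangle\ge\sqrt\beta/2$ and $\|g_a\|_2\le2\sqrt D$ for all $a$. Then $\langle z,p_a\rangle\ge\tau$, and Lemma 2 applies.

The density of $(g_1,\dots,g_l)$ with respect to the standard Gaussian measure is

$$\Lambda_l=\mathbb E_z\exp\big(\sqrt\beta\,\langle z,g_1+\dots+g_l\rangle-l\beta/2\big).$$

Fix an integer $q$ with $(1+\alpha)(1-1/q)\ge1+\alpha/2$, and let $z_1,\dots,z_q$ be independent copies of $z$. Gaussian integration gives

$$\|\Lambda_l\|_q^q=\mathbb E\exp\Big(l\beta\sum_{i<j}\langle z_i,z_j\rangle\Big)\le\exp\Big(\frac{q^4l^2\beta^2}{8d}\Big).$$

The inequality is Hoeffding's lemma. Indeed, $\sum_{i<j}\langle z_i,z_j\rangle$ is a sum of $d$ independent centered variables, each at most $q^2/(2d)$ in absolute value.

The blocks are generated from the $g_a$ by the same procedure under both laws. So $L_l$ is a conditional expectation of $\Lambda_l$, and for $l\le T$,

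$$\|L_l\|_q\le\exp\big(q^3lT\beta^2/(8d)\big).$$

By (a), $T\beta^2/d\le c(3600\kappa^2)^2\log d$. For small $c$, therefore, $\|L_l\|_q\le D^{\alpha l/4}$. Hence (8) is at most

$$\sum_{l\ge1}\big(3D\cdot D^{\alpha/4}\cdot D^{-1-\alpha/2}\big)^l=o(1).$$

*Case (b).* Let $z$ be uniform on the unit sphere of $\mathcal S$, and set $g_a=\|\Pi\xi_a\|_2\,z+\Pi^\perp\xi_a$. Each $g_a$ on its own is standard Gaussian, so $L_1=1$. With $q=\infty$, the bound (8) equals $3D/n=o(1)$.

By (F1), w.h.p. $\langle z,p_a\rangle=\|\Pi\xi_a\|_2/\|\xi_a\|_2\ge\sqrt{d/(2D)}$ for all $a$. This is at least $\tau$ when $c\le1/(450\kappa^2)$, so Lemma 2 applies. ∎

These bounds answer the first part of (Q2).

**Corollary 1.** *Suppose that $n\ge D^{2+\alpha}$ for a fixed $\alpha>0$. The SNSP holds w.h.p. The least $T$ for which a sufficient $T$-local condition is met w.h.p. is $\Theta(1+d^3\log d/D^2)$. It equals $1$ when $D>128d^2$. It equals $2$ when $\sqrt C\,d^{3/2}\sqrt{\log d}\le D\le cd^2$.*

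*Proof.* Combine Theorems 4(a) and 5, noting that $d^3\log d/D^2=o(D)$. When $D>128d^2$, Lemma 1 shows that the 1-local condition $\mu<r$ is met w.h.p. ∎

### 6.3. A Lower Bound for Polynomial-Time Algorithms

An efficient algorithm need not be local. To cover all of them we assume the *bipartite planted clique conjecture* (Brennan & Bresler, 2020, Conj. 2.3), in the following form.

> Let $n_1,n_2$ be polynomially related, with $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. No randomized polynomial-time algorithm distinguishes, with error tending to zero, a uniform $n_1\times n_2$ sign matrix from one in which a random $k_1\times k_2$ submatrix has been set to $+1$.

A *verifier* is an algorithm that is given the data and the classes and never accepts a matrix violating the SNSP. As is customary in reductions to continuous models, algorithms may use real arithmetic and Gaussian samples.

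**Theorem 6.** *Assume the conjecture. Fix $\alpha>0$, and suppose that $D\le d^{3/2-\alpha}$ and $n\ge D^{2+\alpha}$. Then no polynomial-time verifier accepts the fully random model w.h.p.*

*Proof.* Let $B$ be a $d\times(n-1)$ instance with $k_1=\lceil d^{(1-\alpha)/2}\rceil$ and $k_2=3D$. These parameters are covered by the conjecture.

Take $\mathcal S=\mathbb R^d\times\{0\}$, and draw the columns of $X_P$ uniformly from its unit sphere. Let $\xi_{ij}$ be independent standard Gaussian variables. For $j\in[n-1]$, define $g_j\in\mathbb R^D$ by

$$(g_j)_i=B_{ij}|\xi_{ij}|\quad(i\le d),\qquad(g_j)_i=\xi_{ij}\quad(i>d).$$

Generate a block from each $g_j$ as in the proof of Theorem 5. Then apply one uniform orthogonal transformation to the whole matrix, which does not affect the SNSP.

If $B$ is uniform, the $g_j$ are independent standard Gaussian vectors. The output has exactly the law of the fully random model.

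Suppose instead that $I\times J$ is planted, and put $z=\mathbf 1_I/\sqrt{k_1}\in\mathcal S$. Since $\mathbb E|\xi_{ij}|=\sqrt{2/\pi}$, Gaussian concentration shows that w.h.p. $\langle z,g_j\rangle\ge\sqrt{k_1}/2$ and $\|g_j\|_2\le2\sqrt D$ for all $j\in J$. For large $d$, it follows that

$$\frac{\langle z,g_j\rangle}{\|g_j\|_2}\ge\frac14\sqrt{\frac{k_1}D}\ge\frac14d^{-1/2+\alpha/4}\ge\tau.$$

By Lemma 2, the output violates the SNSP w.h.p. A polynomial-time verifier that accepted the fully random model w.h.p. would therefore distinguish the two cases. ∎

**Relation with certifying the classical RIP.** Planting a violation is the standard way to show that certification is hard. For the RIP of order $s$, it indicates a barrier at $s\approx\sqrt D$ (Wang et al., 2016; Ding et al., 2021). For the SNSP the relevant subspaces are known to the verifier, and Theorems 4 and 6 place the barrier at $d\approx D^{2/3}$.

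## 7. Conclusion

The SNSP characterizes robust as well as exact subspace-preserving recovery, and it is equivalent to a test on projections of short averages of the data. On random subspaces, pairs of points from other classes certify it up to $d\approx D^{2/3}$. Beyond that range, the number of classes that must be examined jointly has order $d^3\log d/D^2$.

The lower bounds require many subspaces, and Theorem 6 rests on a complexity conjecture. It remains open whether the same thresholds hold when $nd$ is only slightly larger than $D$.
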